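# Analog versus Discrete Neural Networks of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger showed that unary squaring is computed by two sigmoidal gates with polynomially bounded weights, but needs $\Omega(\log n)$ binary threshold gates. We show that at every depth $d\ge 3$ it needs $n^{1/(d-1)}$ threshold gates, up to polylogarithmic factors, even with arbitrary real weights, and that this many suffice.

A variant with fewer inputs attains the largest exponent that any two-gate sigmoidal net with polynomially bounded weights and constant separation can force.

## 1 Introduction

A smooth activation function has curvature, and a threshold gate has none. We ask how many gates this is worth when both kinds of network compute Boolean functions. The model is that of (Maass *et al.* 1991; DasGupta and Schnitger 1996).

**Definition 1.1** *Let $\gamma:\mathbb R\to\mathbb R$.*

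**(a)** *A $\gamma$-net is a directed acyclic graph with one sink, whose sources hold the input bits. Every other vertex is a gate. It forms an affine combination of the values of its predecessors and, unless it is the sink, applies $\gamma$. The size is the number of gates, and the depth is the length of a longest path.*

**(b)** *The net computes a Boolean function with separation $\varepsilon$ if, for some real $t$, its output is at least $t+\varepsilon$ on accepted inputs and at most $t-\varepsilon$ on rejected inputs.*

**(c)** *In a binary threshold network every gate, including the sink, applies $\mathcal H$, where $\mathcal H(u)=1$ for $u\ge0$ and $\mathcal H(u)=0$ otherwise.*

Edges may skip layers, and weights are arbitrary reals unless stated otherwise. We write $\sigma(u)=1/(1+e^{-u})$ for the standard sigmoid and $[x]$ for the number of ones in $x$.

Maass *et al.* (1991) separated $\sigma$-nets of constant size from threshold networks of constant size and depth two. DasGupta and Schnitger (1996) removed the depth restriction with the language of unary squaring,
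$$SQ_n=\{(x,y)\in\{0,1\}^n\times\{0,1\}^{n^2}:[x]^2\ge[y]\}.$$
They proved that it needs $\Omega(\log n)$ threshold gates. They also computed it by a two-gate $\gamma$-net with polynomially bounded weights and separation $\Omega(1)$. This works for every $\gamma$ that is three times continuously differentiable near a point where $\gamma''\neq0$, and in particular for $\sigma$.

Later separations use about $\sqrt n$ sigmoidal gates with unrestricted weights, or count wires (Koiran 1996; Li *et al.* 2026). With exponentially large weights a few sigmoids can multiply binary numbers, and communication lower bounds such as those of (Chattopadhyay *et al.* 2019) become relevant. We keep the weights of the analog net polynomially bounded. For constant size we know of no published improvement on $\Omega(\log n)$ in this setting.

DasGupta and Schnitger observed that $(\log n)^{1+o(1)}$ threshold gates suffice for $SQ_n$ if the depth may grow. This leaves the following question.

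- How many threshold gates does it take to replace two analog gates when the depth is bounded?

**Theorem 1.1** *There is a constant $c>0$ such that, for all $d\ge3$ and $n\geq 2$, every binary threshold network of depth $d$ accepting $SQ_n$ has size at least*
$$c\cdot\frac{n^{1/(d-1)}}{\log^8 n}.$$
*Size $O(d^2n^{1/(d-1)})$ suffices.*

So for the same language and the same two analog gates, the gap is polynomial at every fixed depth. The bound exceeds $\log n$ up to depth $\log n/(10\log\log n)$. The least depth at which polylogarithmic size is possible is $\Theta(\log n/\log\log n)$.

We prove the lower bound for a version of $SQ_n$ with only $O(n\log n)$ inputs. This also determines the best exponent in terms of the number $N$ of inputs.

**Theorem 1.2** *Fix $d\ge3$.*

**(a)** *Some family of $N$-input functions is computed by two-gate $\sigma$-nets with polynomially bounded weights and separation $\Omega(1)$, but needs $\Omega(N^{1/(d-1)}/\log^9N)$ threshold gates at depth $d$.*

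**(b)** *Fix $c\geq 1$ and $\varepsilon>0$. Suppose that a $\sigma$-net of depth two, with at most $c$ gates and weights bounded by $N^c$, computes an $N$-input function with separation $N^{-c}$. Then $O(N^{1/(d-1)+\varepsilon})$ threshold gates compute this function in depth $d$.*

For depth two we obtain the corresponding nearly linear lower bound only under a restriction on the weights (Theorem 4.1).

The closest tradeoffs concern parity. With polynomially bounded weights its exponent is $1/(d-1)$, by rational approximation (Paturi and Saks 1994; Siu *et al.* 1994). For arbitrary weights, Impagliazzo *et al.* (1997) proved a lower bound with exponent $1/(2d-2)$, and Zhou and Li (2026) reached $2/(3d-4)$. These arguments do not transfer directly. The language $SQ_n$ is the sign of a quadratic polynomial, so degree bounds say little, and it is easily made constant by a restriction. Its communication complexity is $O(\log n)$ under every partition.

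Like DasGupta and Schnitger, we make gates constant on a subdomain near the parabola $[y]=[x]^2$. From (Yehuda and Yehudayoff 2021) we take the plan of fixing heavy variables, applying the plank argument of (Bang 1951), and rounding at random. We add two ingredients. One is a plank argument for curved boundaries, which keeps us on the parabola. The other builds many disjoint copies of a single variable out of the remaining ones. It saves one layer, and this gives the exact exponent.

Section 2 contains the upper bounds, Section 3 the main lower bound, and Section 4 the case of depth two.

## 2 Computing $SQ_n$ in Bounded Depth

We extract one digit per layer, as is usual for symmetric functions (Siu *et al.* 1991; Beame *et al.* 1992).

Let $V$ be an affine function of the inputs with integer values in $[0,M^{d-1})$. Let $V_1,\dots,V_{d-1}$ be its digits in base $M$, most significant first. For $h\le d-2$,
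$$V_h=\sum_{\tau=1}^{M-1}\mathcal H\Big(V-\sum_{g<h}V_gM^{d-1-g}-\tau M^{d-1-h}\Big),$$
and $V_{d-1}$ is an affine combination of $V$ and the other digits. Thus all digits are affine combinations of inputs and of at most $dM$ gates of depth at most $d-2$.

If $T$ is a sum of at most $D$ digits, then every function of $T$ is a linear combination of the gates $\mathcal H(T-\tau)$, $0\le\tau\le DM$. These have depth at most $d-1$.

**Proof of the upper bound in Theorem 1.1.** Take $V=[x]$ and $M=\lceil(n+1)^{1/(d-1)}\rceil$. The square $V^2$ is a linear combination of the $O(d^2)$ squares $(V_g+V_h)^2$, and each of them costs $O(M)$ gates. The sink compares $V^2$ with $[y]$. This also works for $d=2$. ♠

**Proof of Theorem 1.2(b).** It suffices to approximate each hidden gate $\sigma(u)$ within $N^{-2c-1}$ by a linear combination of threshold gates of depth at most $d-1$.

Let $B=\lceil N^{\varepsilon/2}\rceil$. Since $\sigma$ is Lipschitz, we may round the weights of $u$ to a constant number of signed digits in base $B$. Then $u$ is an affine combination of a constant number of integer linear forms, each bounded by $BN$. Add $BN$ to each form and extract its digits in a base $M=O((BN)^{1/(d-1)})$.

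Split the real line into two half-lines, on which $\sigma$ is close enough to a constant, and $O(B\log N)$ half-open intervals of length $1/B$. Every derivative of $\sigma$ is bounded. Hence on each part $J$ a polynomial in $u$ of constant degree $D$ gives the required accuracy.

This polynomial has degree at most $D$ in the digits. By polarization, it is a sum of a constant number of functions of sums $T$ of at most $D$ digits. The indicator $\chi_J$ of $u\in J$ is an affine combination of at most two gates of depth one, and
$$\chi_J\cdot\mathcal H(T-\tau)=\mathcal H\big(T-\tau-(DM+1)(1-\chi_J)\big).$$
As $d\ge3$, the right side is a gate of depth at most $d-1$. Summing over $J$ uses $O(BM\log N)=O(N^{1/(d-1)+\varepsilon})$ gates. ♠

## 3 A Lower Bound for Bounded Depth

Let $n=2^m$, $\lambda=m+2$ and $N=\lambda n$. In this section input bits take the values $\pm\frac12$. Divide $N$ variables into $\lambda$ *classes* $B_*,B_0,\dots,B_m$ of size $n$, and for $z\in\mathbb R^N$ put
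$$X(z)=\sum_{i\in B_*}z_i,\qquad Y(z)=\sum_{t=0}^m2^t\sum_{i\in B_t}z_i,\qquad E(z)=Y(z)-X(z)^2 .$$
These are integers at the vertices of the cube. The language $CSQ_n$ of *compressed squaring* consists of the vertices with $E(z)\le0$.

Throughout, $n$ exceeds a sufficiently large absolute constant, and $o(1)$ is uniform in all other parameters. Unmarked norms are Euclidean.

**Theorem 3.1** *For $d\ge3$, every binary threshold network of depth $d$ accepting $CSQ_n$ has size greater than $n^{1/(d-1)}/\lambda^8$.*

**Proposition 3.1** *For every $n'\ge3n$, the language $CSQ_n$ is obtained from $SQ_{n'}$ by fixing and identifying inputs.*

**Proof.** We arrange that $[x]=X+2n$ and $[y]=Y+4nX+4n^2$, so that $[x]^2-[y]=-E$. Written in the bits $z_i+\frac12$, both expressions have nonnegative integer coefficients and constant terms. Their maxima are at most $3n$ and $7n^2$, so there are enough inputs. ♠

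Consequently Theorem 3.1 implies the lower bound of Theorem 1.1. It also implies Theorem 1.2(a), because $CSQ_n$ inherits the two-gate net for $SQ_{3n}$.

A *face* is obtained by fixing some variables. Its *centre* is the point where the free variables are $0$. A *$k$-face* is a face with exactly $k$ free variables in every class whose centre satisfies $|E|\le nk/16$. The whole cube is an $n$-face. Put
$$\operatorname{dom}(F)=\{z: z\text{ is a vertex of }F\text{ and }E(z)\in\{0,1\}\}.$$

We process the network layer by layer, with the following invariant: *all processed gates are constant on $\operatorname{dom}(F)$ for some $k$-face $F$.* Propositions 3.2–3.5 concern at most $s$ gates and assume
$$k\ge s^2\lambda^{16}. \tag{1}$$

**Proposition 3.2 (one layer)** *Let $F$ be a $k$-face and let $\ell_1,\dots,\ell_s$ be affine functions. Then $F$ contains a $k'$-face, with $k'\ge k/(5s\lambda^4)$, on whose domain every $\mathcal H(\ell_j)$ is constant.*

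**Proposition 3.3 (two layers)** *Let $F$ be a $k$-face, and let at most $s$ threshold gates be arranged in two layers, both of which may read the inputs. Then there are vertices $z^{00},z^{01},z^{10},z^{11}$ of $F$ on which all these gates are constant, with*
$$z^{00}+z^{11}=z^{01}+z^{10},\qquad E(z^{00})=E(z^{11})=0,\qquad E(z^{01})=E(z^{10})=1 .$$

**Proof of Theorem 3.1.** Suppose that the size $s$ satisfies $n\ge(s\lambda^8)^{d-1}$. Put each gate in the layer given by its longest path from a source. If the lower layers are constant on a domain, then each gate of the next layer equals $\mathcal H(\ell)$ there, for an affine function $\ell$ of the inputs.

Apply Proposition 3.2 to layers $1,\dots,d-3$. After $h$ steps we have $k\ge(s\lambda^8)^{d-1-h}$, so (1) holds throughout. Then apply Proposition 3.3 to layers $d-2$ and $d-1$.

On the four resulting vertices the sink tests the sign of a single affine function. This function is nonnegative at $z^{00},z^{11}$ and negative at $z^{01},z^{10}$, which contradicts $z^{00}+z^{11}=z^{01}+z^{10}$. ♠

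It remains to prove the two propositions.

### 3.1 Curved planks

Substituting $Y=X^2+e$ into an affine function gives a function that is convex or concave. The following lemma moves a point away from the boundaries defined by such functions. Its proof adapts Bang's maximization, with distances to convex sets in place of linear functions.

**Lemma 3.1** *Let $\xi,a_1,\dots,a_s$ be vectors in a Euclidean space, with $\|\xi\|\ge1$. Let $f_j(u)=a_j\cdot u+P_j(\xi\cdot u)$, where $P_j$ is a polynomial of degree at most two with quadratic coefficient $b_j$. Let $\Pi_j$ be the orthogonal projection onto the span of $a_j$ and $\xi$, and let $r_j>2$.*

*Then there is a point $u=4\sum_jr_jg_j$, with $g_j=\Pi_jg_j$ and $\|g_j\|\le1$, such that for each $j$ the value $\mathcal H(f_j(u')+eb_j)$ is the same for all $e\in\{0,1\}$ and all $u'$ with $\|\Pi_j(u'-u)\|<r_j$.*

**Proof.** Let $K_{je}$ be the set $\{f_j+eb_j<0\}$ if $b_j\ge0$, and its complement otherwise. This set is convex. Put $\varphi_{je}=2r_j\operatorname{dist}(\cdot,K_{je})$, or $\varphi_{je}=0$ if $K_{je}$ is empty. The function $\varphi_{je}$ is convex and $2r_j$-Lipschitz, and it depends only on the projection by $\Pi_j$.

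Let $u$ maximize $\sum_{j,e}\varphi_{je}(u)-\|u\|^2/2$. Choose subgradients $\gamma_{je}$ of $\varphi_{je}$ at $u$. Each lies in the range of $\Pi_j$ and has norm at most $2r_j$. Put
$$\Delta_{je}(v)=\varphi_{je}(u+v)-\varphi_{je}(u)-\gamma_{je}\cdot v\ \ge 0.$$
By maximality, for all $v$,
$$\sum_{j,e}\Delta_{je}(v)+\Big(\sum_{j,e}\gamma_{je}-u\Big)\cdot v\le\|v\|^2/2 .$$
Taking $v$ small gives $u=\sum\gamma_{je}$, which has the required form. It then follows that $\Delta_{je}(v)\le\|v\|^2/2$.

Let $u+v$ be a boundary point of $K_{je}$, with outer unit normal $\omega$. The function $\varphi_{je}$ is $0$ at $u+v$, equals $2r_j^2$ at $u+v+r_j\omega$, and is nonnegative at $u+v-r_j\omega$. Therefore
$$2r_j^2\le\Delta_{je}(v+r_j\omega)+\Delta_{je}(v-r_j\omega)-2\Delta_{je}(v)\le\|v\|^2+r_j^2,$$
so $\|v\|\ge r_j$. Thus for each $e$ the value $\mathcal H(f_j+eb_j)$ is constant on the open ball of radius $r_j$ around $u$.

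Suppose that the constants for $e=0$ and $e=1$ differ. Then $b_j\ne0$, and $f_j$ lies between $0$ and $-b_j$ on the ball. Its second differences there are at most $2|b_j|$ in absolute value. But the second difference at $u$ with step $2\xi/\|\xi\|$ is $8b_j\|\xi\|^2$, a contradiction.

The lemma follows, since $f_j(u')=f_j(u+\Pi_j(u'-u))$. ♠

### 3.2 Trivializing one layer

For a set $U$ of variables, let $X_U,Y_U\in\mathbb R^U$ be the restricted coefficient vectors of $X$ and $Y$. They have disjoint supports. A *$p$-random vertex* of a face has independent free coordinates with means $p_i$. For $z,z'\in[-\frac12,\frac12]^N$ we have
$$|E(z)-E(z')|\le|Y(z-z')|+n|X(z-z')|. \tag{2}$$

The next statement is used for both Proposition 3.2 and Proposition 3.3. The points $z+v$ in it need not belong to the cube.

**Proposition 3.4** *Let $F$ be a $k$-face and let $\ell_1,\dots,\ell_s$ be affine. One can fix at most $k/200$ further variables so that the resulting face $F'$, with free set $U$, has the following property.*

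*For every nonnegative $\rho\in\mathbb R^U$ with $\|\rho\|_1\le k/(s\lambda^3)$ there are $p\in[-\frac14,\frac14]^U$ and bits $h_1,\dots,h_s$ such that a $p$-random vertex $z$ of $F'$ satisfies, with probability $1-o(1)$:*

**(a)** *$|E(z)|\le2\lambda n\sqrt k$;*

**(b)** *$\mathcal H(\ell_j(z+v))=h_j$ for all $j$ and all $v\in\mathbb Z^U$ with $|v_i|\le\rho_i$ for every $i$ and $E(z+v)\in\{0,1\}$.*

**Proof.** *Step 1: removing heavy variables.* For a set $U$ of free variables, restrict the coefficient vector of $\ell_j$ to $U$. Let $a_j(U)$ be its component orthogonal to $X_U$ and $Y_U$, and put $\nu_j(U)=\|a_j(U)\|$. Since $\nu_j(U)$ is the distance to the span of $X_U$ and $Y_U$,
$$\nu_j(U\setminus\{i\})^2\le\nu_j(U)^2-a_{ji}(U)^2. \tag{3}$$

Start with all free variables of $F$. Each index $j$ collects charges, grouped into consecutive *epochs*. An epoch ends as soon as its charges total at least $10\ln N$. Put
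$$R=\lceil4\log_2N\rceil,\qquad L=R(10\ln N+1),\qquad\eta=200sL/k=O(s\lambda^2/k).$$
Call $j$ *exhausted* once it has completed $R$ epochs. Call it *active* if it is not exhausted and $\nu_j(U)>0$. While some $i\in U$ satisfies
$$\sum_{j\text{ active}}a_{ji}(U)^2/\nu_j(U)^2>\eta,$$
remove $i$ from $U$ and charge each active $j$ its term of this sum. A single charge is at most $1$, so no index collects more than $L$. Hence at most $sL/\eta=k/200$ variables are removed.

From now on $U$ is the final set. On the affine hull of $F$ write
$$\ell_j(z)=w_j\cdot z+\beta_jX(z)+b_jY(z)+c_j,$$
where $w_j$ is supported on the free variables of $F$ and agrees with $a_j(U)$ on $U$.

*Step 2: fixing the removed variables.* Let $j$ be exhausted. Let $U_0\supset\dots\supset U_R\supseteq U$ be the initial set and the sets at the ends of its epochs. By (3), $\nu_j(U_{h+1})\le N^{-5}\nu_j(U_h)$. Also $\nu_j(U_{R-1})>0$.

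Put $\mu_h=\max_{i\in U_h}|w_{ji}|$. We claim that
$$\nu_j(U_h)/\sqrt N\le\mu_h\le3\nu_j(U_h).$$
The first inequality holds because $\nu_j(U_h)\le\|w_j|_{U_h}\|$. For the second, $w_j|_{U_h}-a_j(U_h)$ is a combination of $X_{U_h}$ and $Y_{U_h}$, so it is constant on each class. Its entries on $U$ are at most $\nu_j(U)+\nu_j(U_h)\le2\nu_j(U_h)$ in absolute value, and $U$ meets every class. This proves the claim.

It follows that $\mu_{h+1}\le N^{-4}\mu_h$. So $\mu_0,\dots,\mu_{R-1}$ are attained at $R$ distinct removed variables. The $2^R$ possible contributions of these variables to $w_j\cdot z$ differ pairwise by at least $\mu_{R-1}/2>2N\mu_R$.

Fix all removed variables uniformly at random, and absorb their contribution to $w_j\cdot z$ into $c_j$, for every $j$. For exhausted $j$, an integer $x$ with $|x|\le N$, and $e\in\{0,1\}$, the event
$$|\beta_jx+b_j(x^2+e)+c_j|\le N\mu_R$$
has probability at most $2^{-R}\le N^{-4}$. So some assignment avoids all these events. It defines $F'$.

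At the points $z+v$ in (b), $X$ is an integer of absolute value at most $N$. For exhausted $j$, the variables in $U$ contribute at most $(N/2+\|\rho\|_1)\mu_R\le N\mu_R$ to $w_j\cdot(z+v)$. Dropping this contribution therefore does not change $\mathcal H(\ell_j)$.

Put $a_j=0$ for exhausted $j$, and $a_j=a_j(U)$ otherwise. Let $c$ be the centre of $F'$, and for $u\in\mathbb R^U$ define
$$f_j(u)=a_j\cdot u+\beta_jX(c+u)+b_jX(c+u)^2+c_j .$$
At every point $z+v$ in (b) we now have
$$\mathcal H(\ell_j(z+v))=\mathcal H\big(f_j(z+v-c)+E(z+v)\,b_j\big). \tag{4}$$

*Step 3: choosing $p$.* Let $\xi=X_U$, let $\Pi_j$ be as in Lemma 3.1, and put $\pi_{ji}=\|\Pi_j\mathbf e_i\|$. We have $a_j\perp\xi$ and $\|\xi\|^2\ge k/2$. So the stopping rule gives, for every $i\in U$,
$$\sum_j\pi_{ji}^2\le\eta+2s/k\le2\eta .$$
Apply Lemma 3.1 with $r_j=\lambda+\sum_i\rho_i\pi_{ji}$. Let $u$ be the resulting point and $h_j$ the constant values. By Cauchy–Schwarz and (1),
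$$|u_i|\le4\sum_jr_j\pi_{ji}\le4\lambda\sqrt{2\eta s}+8\eta\|\rho\|_1\le\tfrac1{100}.$$
By (2), $|E(c+u)|\le(\frac1{16}+\frac1{400}+\frac3{100})nk\le nk/10$. Define
$$p=u-\frac{E(c+u)}{\|Y_U\|^2}\,Y_U .$$
Then $E(c+p)=0$, and $\Pi_jp=\Pi_ju$ for all $j$. The entries of $Y_U$ are at most $n$, and $\|Y_U\|^2\ge n^2k/2$. Hence $|p_i|\le\frac1{100}+\frac15<\frac14$.

*Step 4: rounding.* By Hoeffding's inequality, the component of $z-c-p$ along a fixed unit vector has absolute value at least $\lambda/2$ with probability at most $2\exp(-\lambda^2/2)$. With probability $1-o(1)$ this happens for none of the directions of $X_U$, $Y_U$ and the nonzero $a_j$.

Then (a) follows from (2), since $\|X_U\|\le\sqrt k$ and $\|Y_U\|\le2n\sqrt k$. Moreover,
$$\|\Pi_j(z+v-c-u)\|<\lambda+\sum_i\rho_i\pi_{ji}=r_j .$$
So (b) follows from (4) and Lemma 3.1. ♠

**Proof of Proposition 3.2.** Apply Proposition 3.4, and let $\kappa=\lfloor k/(8s\lambda^4)\rfloor$. Choose $I\subseteq U$ with $8\kappa$ variables in each class, and let $\rho$ be its indicator vector.

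In each class, each of the two values is expected to occur at least $2\kappa$ times on $I$. By Hoeffding's inequality, some $z$ satisfies (a) and (b) and takes each value at least $\kappa$ times on $I$ in every class.

In each class, leave free $\kappa$ variables of $I$ of each value. Fix all other variables as in $z$. The centre of this face has the same $X$ and $Y$ as $z$. With $k'=2\kappa\ge k/(5s\lambda^4)$, assumption (1) gives $2\lambda n\sqrt k\le nk'/16$, so we have a $k'$-face. By (b), the gates are constant on its domain. ♠

### 3.3 Copying a variable

Proposition 3.4 also allows a few variables to move far outside their range. We now imitate such changes inside the cube.

Let $F'$ be a face whose free set $U$ has between $k/2$ and $k$ variables in each class, and put $q=\lceil3\lambda\sqrt k\rceil$. A *move* at a vertex $z$ of $F'$ is a vector $w$ such that $z+w$ is again a vertex of $F'$. A sum of moves with disjoint supports is a move.

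Let $J\subseteq U$ contain one variable from each class. A *system of copies* at $z$, for affine functions $\ell_1,\dots,\ell_s$, consists of $2\lambda q$ moves with pairwise disjoint supports. Each vector $\pm\mathbf e_i$ with $i\in J$ is the *label* of $q$ of them. Whenever $w$ is the sum of some of the moves and $v$ is the sum of their labels, we require
$$X(w)=X(v),\qquad Y(w)=Y(v),\qquad\mathcal H(\ell_j(z+w))=\mathcal H(\ell_j(z+v))\ \text{ for all }j. \tag{5}$$

**Proposition 3.5** *The set $J$ can be chosen, depending only on $U$ and the linear parts of the $\ell_j$, so that the following holds. For all constant terms of the $\ell_j$ and all $p\in[-\frac14,\frac14]^U$, a $p$-random vertex of $F'$ has a system of copies with probability $1-o(1)$.*

**Proof.** *Step 1: passing to small integer weights.* We use maximal dissociated sets, as in inverse Littlewood–Offord theory (Tao and Vu 2009). Let $\ell_{ji}$ be the coefficients of $\ell_j$. For $T\subseteq U$ put
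$$\operatorname{sep}_j(T)=\min\Big\{\Big|\sum_{i\in T}\epsilon_i\ell_{ji}\Big|:0\ne\epsilon\in\{0,\pm1\}^T\Big\},\qquad\operatorname{sep}_j(\emptyset)=\infty .$$
Let $r=3\lambda^2$, and let $\delta_j$ be the maximum of $\operatorname{sep}_j$ over sets of size $r$.

Take an inclusion-maximal set $T_j$ with $\operatorname{sep}_j(T_j)>\delta_j$. It has fewer than $r$ elements. By maximality, each $\ell_{ji}$ with $i\in U$ is within $\delta_j$ of a $\{0,\pm1\}$-combination of the coefficients indexed by $T_j$. So, up to an error of $\delta_j$ in each coefficient, the linear part of $\ell_j$ on $U$ is a real combination of fewer than $r$ forms with coefficients in $\{0,\pm1\}$.

Let $A$ be the matrix whose rows are these forms, for all $j$, together with the indicator vectors of the classes. It has $O(s\lambda^2)$ rows. Suppose that $Aw=Av$, where $w$ is a move and $v\in\{-q,\dots,q\}^J$. Then $X(w)=X(v)$, $Y(w)=Y(v)$, and
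$$|\ell_j(z+w)-\ell_j(z+v)|\le\delta_j(\|w\|_1+\|v\|_1)\le2N\delta_j. \tag{6}$$

*Step 2: the errors do not matter.* If $\delta_j=0$, there is no error. Otherwise take a set of size $r$ attaining $\delta_j$, and condition on the variables outside it. The $2^r$ possible values of $\ell_j(z+v)$ are at least $\delta_j$ apart, and each has probability at most $(3/4)^r$. Thus
$$\Pr\big[\,|\ell_j(z+v)|\le2N\delta_j\big]\le(4N+1)(3/4)^{r}.$$
There are $(2q+1)^\lambda\le2^{\lambda^2}$ vectors $v$. A union bound over $j$ and $v$ gives probability at most $s(4N+1)(27/32)^{\lambda^2}=o(1)$. Outside this event, (6) shows that $Aw=Av$ implies (5).

*Step 3: one block of variables.* Put $D=s\lambda^6$. Take a set $W'\subseteq U$ of size $D+1$ and a uniformly random $\zeta\in\{\pm\frac12\}^{W'}$. Call $i\in W'$ *frozen* if every assignment $\zeta'$ to $W'$ with $A\zeta'=A\zeta$ has $\zeta'_i=\zeta_i$.

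If $t$ variables are frozen, then the value $A\zeta$ has probability at most $2^{-t}$. So the expected number of frozen variables is at most the entropy of $A\zeta$. Each coordinate of $A\zeta$ takes at most $N+1$ values, so this entropy is $O(s\lambda^3)$.

Say that a set $W$, with given values, *copies* $i$ if there are moves $w^+,w^-$ supported on $W$ with $Aw^\pm=\pm A\mathbf e_i$. If $i$ is not frozen, take a witness $\zeta'$. The restriction $w$ of $\zeta'-\zeta$ to $W=W'\setminus\{i\}$ is then a move with $Aw=2\zeta_iA\mathbf e_i$. So if $W$ fails to copy $i$, then $i$ is frozen for at least one of its two values.

Hence a uniformly random $D$-set $W$ with uniformly random values fails to copy a uniformly random $i\notin W$ with probability $O(s\lambda^3/D)=O(\lambda^{-3})$. Conditioning on the class of $i$ multiplies this bound by at most $2\lambda$.

Now choose the members of $J$ uniformly from their classes in $U$, independently of $W$. The sets $W$ and $J$ meet with probability at most $2D/k$. Call $W$ *good* if it copies every member of $J$. Summing over the classes, $W$ is good with probability $1-O(1/\lambda)$.

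*Step 4: many blocks.* Generate the $p$-random vertex as follows. Declare each variable *fair* with probability $\frac12$, independently. Give the fair variables uniform values, and give the others values with mean $2p_i$.

With probability $1-o(1)$ there are at least $\lambda k/8$ fair variables. By (1), this is at least $4\lambda qD$. Choose $4\lambda q$ disjoint blocks of $D$ fair variables at random. Each block is a uniformly random $D$-subset of $U$ with uniform values. By Markov's inequality, at least half of the blocks are good with probability $1-o(1)$.

This event involves neither $p$ nor the constant terms. By averaging we can therefore fix one $J$, independent of both, for which it still has probability $1-o(1)$. Assign $q$ good blocks to each label, and take from each block the move that belongs to its label. By Step 2, these moves form a system of copies. ♠

### 3.4 Trivializing the last two hidden layers

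**Proof of Proposition 3.3.** We make the following choices, in this order.

1. Apply Proposition 3.4 to the first layer, obtaining $F'$ and $U$.
2. Apply Proposition 3.5 to the weights that the gates of both layers put on the inputs, obtaining $J$.
3. Let $\rho$ equal $q$ on $J$ and $0$ elsewhere. By (1), $\|\rho\|_1\le k/(s\lambda^3)$, so we obtain $p$ and the bits $h_j$.
4. Substitute the $h_j$ for the outputs of the first layer. Each gate of the second layer becomes $\mathcal H(G_j)$, where $G_j$ is affine and has the linear part used in item 2.
5. Choose a vertex $z$ that satisfies Proposition 3.4(a) and (b) and has a system of copies for the first layer and the $G_j$.

We now work in $\mathbb R^J$. Here $X_J$ is a unit vector and $n\le\|Y_J\|\le2n$. Write
$$G_j(z+v)=a_j\cdot v+b_jY(z+v)+c_j\qquad\text{with }a_j\perp Y_J .$$
Apply Lemma 3.1 to $f_j(v)=a_j\cdot v+b_jX(z+v)^2+c_j$, with $\xi=X_J$ and all radii equal to $4\lambda$. It gives a point $u$ with $\|u\|\le16s\lambda$. By Proposition 3.4(a), $|E(z+u)|\le2\lambda n\sqrt k+4n\|u\|$.

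Adding a multiple of $Y_J$ to $u$ changes none of the projections $\Pi_ju$. In this way we obtain $v^*$ with
$$E(z+v^*)=0,\qquad\|v^*\|\le2\lambda\sqrt k+80s\lambda,\qquad|X(z+v^*)|\le n-2 .$$
Each $\mathcal H(G_j(z+v))$ is constant on the points $v$ with $\|v-v^*\|<4\lambda$ and $E(z+v)\in\{0,1\}$.

By binary expansion, every integer of absolute value at most $2n$ equals $Y(v)$ for some $v\in\mathbb Z^J$ with $X(v)=0$ and $\|v\|_1\le\lambda$. Round $v^*$ to a nearest integer vector. Then $E$ becomes an integer of absolute value at most $2n$, and we cancel it by such a $v$. This gives $v^0\in\mathbb Z^J$ with
$$E(z+v^0)=0,\qquad\|v^0-v^*\|_1\le3\lambda/2 .$$

Let $x_0=X(z+v^0)$. Choose $\Delta\in\mathbb Z^J$ with $X(\Delta)=1$, $Y(\Delta)=2x_0+2$ and $\|\Delta\|_1\le\lambda+1$. Then
$$E(z+v^0+t\Delta)=2t-t^2,$$
which equals $0,1,0$ for $t=0,1,2$. The three vectors $v^0+t\Delta$ are at distance less than $4\lambda$ from $v^*$. By (1), $|v^0_i|+2|\Delta_i|\le q$ for every $i\in J$. So at the three points $z+v^0+t\Delta$ the first layer has the values $h_j$, and each $\mathcal H(G_j)$ is constant.

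Take three disjoint subfamilies of the system of copies whose labels sum to $v^0$, $\Delta$ and $\Delta$. Let $w^0,w',w''$ be the sums of their moves, and put
$$z^{ab}=z+w^0+aw'+bw''\qquad(a,b\in\{0,1\}).$$
These are vertices of $F$, and $z^{00}+z^{11}=z^{01}+z^{10}$. By (5), they have the required values of $E$, and the first layer outputs the $h_j$ on all of them. The second layer therefore computes the functions $\mathcal H(G_j)$ there, and these are constant by (5). ♠

This completes the proof of Theorem 3.1.

## 4 A Lower Bound for Depth Two

The geometrically spaced scales in the next proof are in the spirit of the rational approximations of (Paturi and Saks 1994).

**Theorem 4.1** *Suppose that a binary threshold network of depth two accepts $SQ_n$, and that its first-layer gates have integer weights of absolute value at most $W$. Then its size is $\Omega(n/\log(nW))$.*

**Proof.** Write the $s$ first-layer gates as $\mathcal H(\ell_j)$, where $\ell_j$ takes odd integer values of absolute value less than $2^T$ and $T=O(\log(nW))$. Index the $y$-bits by pairs, and let $P(x)$ be the input $(x,y)$ with $y_{ii'}=x_ix_{i'}$. It satisfies $[y]=[x]^2$. Put
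$$f_j(x)=\ell_j(P(x)),\qquad\Psi(x)=\bigotimes_{j=1}^s\bigotimes_{t=0}^{T-1}\big(f_j(x),2^t\big).$$

Each coordinate of $\Psi$ is a polynomial of degree at most $2sT$. Let $x^i$ be $x$ with bit $i$ flipped. Fourier expansion gives
$$\sum_{i=1}^n\sum_x\|\Psi(x)-\Psi(x^i)\|^2\le8sT\sum_x\|\Psi(x)\|^2 .$$
Suppose that $i=1,2,3$ contribute least. By averaging, some three-dimensional face $Q$ in these directions satisfies
$$\sum_{i=1}^3\sum_{x\in Q}\|\Psi(x)-\Psi(x^i)\|^2\le\frac{24sT}{n}\sum_{x\in Q}\|\Psi(x)\|^2 .$$
Let $x^*$ maximize $\|\Psi\|$ on $Q$. Then $\|\Psi(x)-\Psi(x^*)\|=O(\sqrt{sT/n})\,\|\Psi(x^*)\|$ for all $x\in Q$.

Assume that $sT/n$ is below a small constant. The cosine of the angle between two tensor products is the product of the cosines for their factors. So for all $j,t$ and $x\in Q$, the lines spanned by $(f_j(x),2^t)$ and $(f_j(x^*),2^t)$ form a small angle. Taking $t$ with $2^t\le|f_j(x^*)|<2^{t+1}$ yields
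$$|f_j(x)-f_j(x^*)|\le|f_j(x^*)|/10\qquad(x\in Q).$$

For distinct $i,i'\le3$, let $\mathbf d_{ii'}$ be the indicator vector of the two bits $y_{ii'}$ and $y_{i'i}$. It is the mixed second difference of $P$ in directions $i,i'$. Hence adding it changes $\ell_j$ by at most $\frac4{10}|f_j(x^*)|$.

Name the points of $Q$ by their first three bits. All first-layer gates are constant on the four inputs in the identity
$$P(000)+P(111)=\big(P(110)+\mathbf d_{13}\big)+\big(P(001)+\mathbf d_{23}\big).$$
The two inputs on the left belong to $SQ_n$, and the two on the right do not. The sink cannot separate them. ♠

**Remark 4.1 (a)** *A net of depth $d\geq 2$ with the activation $\max\{0,u\}$ needs size $\Omega(n^{1/d}/\log^8n)$ for $CSQ_n$, and hence for $SQ_n$.* Indeed, a gate whose input has constant sign on a domain is affine there. If $n\ge(s\lambda^8)^d$, apply Proposition 3.2 to the first $d-2$ layers. Then apply Proposition 3.3, with an empty second layer, to layer $d-1$. The output is affine on the four resulting vertices, which is impossible.

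**(b)** Two gaps remain. We have not determined the logarithmic factors in Theorem 1.1. For depth two with unrestricted weights we obtain only $\Omega(\sqrt n/\log^8n)$, from the case $d=3$, against the upper bound $O(n)$.

## 5 References

BANG T. 1951. A solution of the "plank problem", *Proc. Amer. Math. Soc.* 2, pp. 990–993.

BEAME P., BRISSON E., and LADNER R. 1992. The complexity of computing symmetric functions using threshold circuits, *Theoret. Comput. Sci.* 100, pp. 253–265.

CHATTOPADHYAY A., LOVETT S., and VINYALS M. 2019. Equality alone does not simulate randomness, *in* "Proc. 34th Computational Complexity Conference".

DASGUPTA B., and SCHNITGER G. 1996. Analog versus discrete neural networks, *Neural Computation* 8(4), pp. 805–818.

IMPAGLIAZZO R., PATURI R., and SAKS M. E. 1997. Size–depth tradeoffs for threshold circuits, *SIAM J. Comput.* 26(3), pp. 693–707.

KOIRAN P. 1996. VC dimension in circuit complexity, *in* "Proc. 11th IEEE Conference on Computational Complexity".

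LI J., REICHMAN D., WILLIAMS R., and WU T. 2026. New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910.

MAASS W., SCHNITGER G., and SONTAG E. D. 1991. On the computational power of sigmoid versus boolean threshold circuits, *in* "Proc. 32nd Symp. on Foundations of Computer Science", pp. 767–776.

PATURI R., and SAKS M. E. 1994. Approximating threshold circuits by rational functions, *Information and Computation* 112, pp. 257–272.

SIU K.-Y., ROYCHOWDHURY V., and KAILATH T. 1991. Depth-size tradeoffs for neural computation, *IEEE Trans. Computers* 40, pp. 1402–1412.

SIU K.-Y., ROYCHOWDHURY V., and KAILATH T. 1994. Rational approximation techniques for analysis of neural networks, *IEEE Trans. Inform. Theory* 40, pp. 455–466.

TAO T., and VU V. 2009. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices, *Annals of Mathematics* 169, pp. 595–632.

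YEHUDA G., and YEHUDAYOFF A. 2021. Slicing the hypercube is not easy, arXiv:2102.05536.

ZHOU H., and LI J. 2026. ScaleShift: base-two wire lower bounds for threshold circuits, arXiv:2612.00239.
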